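# How Many Wrong Labels Can Stochastic Adam Tolerate? A Sharp Breakdown Point under Data Reordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch Adam with weight decay erases an example's sparse noise between two visits to that example. We ask how this interacts with the order of the data, when every example is still used exactly once per epoch. In the feature–noise model of Tang, Zhang, Cao and Zou, we prove that an example's weight in the gradient is exponential in the longest gap between its visits. For regularized logistic regression with $n$ examples, $K$ batches per epoch and small weight decay, the fraction of wrong labels that Adam tolerates under every order is then $\beta_2^{K/2}$, up to logarithmic factors. With $K=\Theta(\log n)$, one wrong label and a schedule for two examples give zero training error and test error $1-o(1)$. This happens at vanishing learning rates, on a strongly convex objective whose minimizer tolerates any fraction below one third. In the two-layer CNN, we show that the order can select which examples are memorized.

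## 1 Introduction

Adam (Kingma and Ba, 2015) can find solutions quite different from those of gradient descent. On data made of a shared feature and sparse example-specific noise, Zou et al. (2023) showed that full-batch Adam trains a two-layer CNN to memorize the noise. They also showed that the two methods agree on convex regularized objectives. Tang et al. (2025) introduced mini-batches into this model. With $K=n/B$ batches per epoch, they found memorization for $K=\Theta(1)$. Once $K$ exceeds a logarithmic threshold, weight decay instead erases each example's noise before the example returns.

Their results describe the sampling through $K$ alone, and their proofs revisit each example exactly every $K$ steps. A new permutation in each epoch, however, allows any gap from $1$ to $2K-1$. If erasure happens during these gaps, examples that are seen equally often need not be treated equally. This suggests the following question.

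> *How strongly can the order favor some examples over others, and how many wrong labels does it then take to ruin the classifier?*

For SGD with small steps on a strongly convex objective, the order has no effect in the limit. For Adam we answer both parts up to logarithmic factors. The answer covers the range of $K$ between the two regimes of Tang et al.

- Theorem 4.1 determines the weight of each example. Under a periodic order in which its longest gap is $G$, its loss derivative settles at $\tilde\Theta(\min\{1,n\lambda\beta_2^{-G/2}\})$, where $\lambda$ is the weight decay.
- Theorem 4.2 gives the breakdown point. Below it, Adam generalizes under every order, including adaptive ones. Above it, an order fixed in advance gives test error $1-o(1)$. The breakdown point is not monotone in the batch size, and its minimum is $\tilde\Theta(\sqrt{n\lambda}+1/n)$.
- Theorem 4.4 shows that a single wrong label can suffice.
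- Theorem 4.5 treats the CNN of Tang et al. An order of period two erases the noise of a prescribed set of examples and memorizes all the others.

Section 2 reviews earlier work, and Section 3 gives the setting. Section 4 states the results, and Section 5 explains the argument. Complete proofs are in the appendices.

**Notation.** We write $(x)_+=\max\{x,0\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$, and $n$ is assumed large. The constants $c,C,C_0,C_1$ depend only on $\beta_1,\beta_2$.

## 2 Related Work

**Stochastic Adam.** Reddi et al. (2018) made Adam diverge by opposing a rare large gradient to frequent small ones. That mechanism underlies our Lemma A.3, where weight decay supplies the small gradients. Zhang et al. (2022) proved convergence to a neighborhood of stationarity when $\beta_2$ is close enough to one. Dereich and Jentzen (2024) described the limiting vector field of Adam. Baek et al. (2025) showed that incremental and full-batch Adam can have different implicit biases. Like the last two works, we approximate Adam by freezing the weights in its gradient history.

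**Coupled weight decay.** Mehta et al. (2019) observed that Adam with an $L_2$ penalty prunes rarely active features. Erasure between visits is due to Tang et al. (2025). Sabri (2026) studied erasure in continual learning and derived the delay caused by the second moment. We analyze the equilibrium between erasure and relearning, and its effect on the shared feature. The view of example-specific coordinates as slack variables is classical (Freund and Schapire, 1999).

**Data order.** Shumailov et al. (2021) introduced ordering attacks and demonstrated them experimentally. Their analysis of SGD places the effect in a term of second order in the learning rate. Sweeney (2026) proved that optimizer memory makes the effect first order over a fixed finite window. Our results concern test error at all late times and include a matching guarantee for every order. We know of no earlier bound of this kind. The notion of a breakdown point comes from robust statistics (Donoho and Huber, 1983).

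## 3 Problem Setup

**Data model.** We use the distribution of Zou et al. (2023) and Tang et al. (2025), and allow some wrong training labels.

**Definition 3.1.** An example has a uniform true label $y^\circ\in\{\pm1\}$ and two patches in $\mathbb R^d$,
$$\mathbf x_1=y^\circ\mathbf e_1,\qquad \mathbf x_2=\boldsymbol\xi-\alpha y^\circ\mathbf e_1 .$$
The noise $\boldsymbol\xi$ has independent $N(0,\sigma_p^2)$ entries on a uniform $s$-subset of $\{2,\dots,d\}$ and is zero elsewhere. The parameters satisfy
$$d=\mathrm{poly}(n),\quad s=\Theta(\sqrt d/n^2)=n^{\Omega(1)},\quad \sigma_p^2=\frac1{s\,\mathrm{polylog}(n)},\quad \alpha=\sigma_p\,\mathrm{polylog}(n).$$
Among $n$ independent training examples, an arbitrary set of $k$ are *flipped*, with label $y_i=-y_i^\circ$. The others are *clean*, with $y_i=y_i^\circ$. Test error is measured against true labels.

**Models.** The *linear model* is $F=\langle\mathbf w,\mathbf x_1+\mathbf x_2\rangle$. We call $\theta=\mathbf w[1]$ its feature weight. The *two-layer CNN* is
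$$F=\sum_{j=\pm1}j\sum_{r=1}^M\big[\sigma(\langle\mathbf w_{j,r},\mathbf x_1\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x_2\rangle)\big],\qquad\sigma(z)=(z)_+^q,$$
with constant $q\ge3$ and $\log^2n\le M\le\mathrm{polylog}(n)$. Weights are initialized independently from $N(0,\sigma_0^2)$, where $\sigma_0=\Theta(d^{-1/4})$.

Let $F_i$ be the output on example $i$. Its loss is $L_i=\log(1+e^{-y_iF_i})$. We call $\ell_i=1/(1+e^{y_iF_i})$ its *weight*, since $\nabla L_i=-\ell_iy_i\nabla F_i$.

**Training algorithm.** An *order* is a sequence of batches $I_0,I_1,\dots$ of size $B$ such that each epoch of $K=n/B$ steps partitions the training set. With $g_t=\frac1B\sum_{i\in I_t}\nabla L_i(\mathbf w^{(t)})+\lambda\mathbf w^{(t)}$ and zero initial moments, Adam performs the entrywise updates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$\mathbf w^{(t+1)}=\mathbf w^{(t)}-\eta U_t,\qquad U_t=\frac{m_t}{\sqrt{v_t}+\epsilon}.$$

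**Condition 3.2.** The constants $\beta_1\ge0$ and $\beta_2$ satisfy $\beta_1^2<\beta_2<1$. The weight decay satisfies $1/\mathrm{poly}(n)\le\lambda\le1/n$. We have $K=O(\log n)$, and $K$ exceeds a constant depending on $\beta_1,\beta_2$. Finally, $\eta=n^{-D}$ for any sufficiently large constant $D$, and $0<\epsilon=O(\eta)$.

This includes the choice $\epsilon=\Theta(\lambda\eta)$ of Tang et al. The constant $D$ is chosen last, and exponents in $\mathrm{poly}(n)$ do not depend on it.

**Gaps.** A *gap* of an example is the difference between two consecutive times at which it is visited. Let $N=\lceil\log^3n\rceil$, and let $C_0$ be the integer constant fixed in Lemma A.3.

**Definition 3.3.** For integers $0\le h\le G\le2K$, an example has *gap range* $[h,G]$ if all its gaps are at most $G$, and any $N$ consecutive gaps $\Delta_1,\dots,\Delta_N$ satisfy $\sum_l(\Delta_l-h)_+\ge C_0N$.

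Thus $G$ is never exceeded, while $h$ is exceeded by a constant amount on average. Lemma A.4 verifies the following ranges.

| Order | Gap range of example $i$ |
|---|---|
| Arbitrary | $[K-O(1),\ 2K]$ |
| Period at most four epochs, longest gap $G_i$ | $[G_i-O(1),\ G_i]$ |
| Random reshuffling | $[2K-O(K^{2/3}),\ 2K]$ |

## 4 Main Results

All results assume Condition 3.2. They hold with probability at least $1-1/n$ over the data and initialization, simultaneously for all sets of flipped labels. Define
$$\gamma=\sqrt{\beta_2},\qquad \Lambda=s\sigma_p,\qquad \omega(G)=\min\{1,\ n\lambda\gamma^{-G}\}.$$

### 4.1 Theoretical Results for the Linear Model

**Theorem 4.1 (Gaps determine weights).** There is $T_0=\tilde O(1/(\eta\Lambda))$ such that, under any order, an example $i$ with gap range $[h,G]$ satisfies the following.

- $\ell_i^{(t)}\le\tilde O(\omega(G))$ for all $t\ge T_0$.
- $\ell_i^{(t)}\ge\tilde\Omega(\omega(h))$ whenever $|\theta^{(t)}|\le2$, provided that either $G-h=O(1)$, or $y_iy_i^\circ\theta^{(\tau)}\ge-2$ for all $\tau\le t$.

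For the periodic orders in the table, this gives $\ell_i=\tilde\Theta(\omega(G_i))$ when $t\ge T_0$ and $|\theta|\le2$. Each step added to the longest gap multiplies $\omega$ by $\beta_2^{-1/2}$ until it reaches one. A short gap elsewhere in the period does not compensate.

The smallest and largest attainable weights have ratio
$$\rho^*=\frac{\omega(K)}{\omega(2K)}=\begin{cases}\beta_2^{K/2},&K\le K_\lambda,\\ n\lambda\,\beta_2^{-K/2},&K_\lambda\le K\le2K_\lambda,\\ 1,&K\ge2K_\lambda,\end{cases}\qquad\text{where }\beta_2^{K_\lambda}=n\lambda .$$

**Theorem 4.2 (Breakdown point).** There are $L=\mathrm{polylog}(n)$ and $T=\mathrm{poly}(n)/\eta$ such that the following hold.

- If $k\le n\rho^*/L$, then under every order the test error is $o(1)$ for all $t\ge T$.
- If $k\ge L(n\rho^*+1)$, then under some order of period four epochs the test error is $1-o(1)$ for all $t\ge T$. This order depends only on which examples are flipped.

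If $n\lambda\le\beta_2^K/L$, the training error is zero for all $t\ge T$, for every order and every $k$.

The critical number of wrong labels is therefore $\tilde\Theta(n\rho^*+1)$. As $K$ grows, $\rho^*$ falls exponentially to $\Theta(\sqrt{n\lambda})$ and then recovers. An analysis of the two ends of the range would miss this loss of robustness.

The next result shows that neither the objective nor the batch size alone is responsible.

**Proposition 4.3 (Baselines).** The test error is $o(1)$ in each of the following cases.

- The minimizer of $\frac1n\sum_iL_i+\frac\lambda2\|\mathbf w\|_2^2$, if $k<n/3$.
- Adam with the same batches in the same sequence in every epoch, if $k\le n/L$ and $t\ge T$.
- Adam with random reshuffling, if $k\le n^{1-\Omega(1)}$ and $T\le t\le\mathrm{poly}(n)/\eta$, with probability $1-o(1)$ over the shuffles.

When $n\rho^*<1$, Theorem 4.2 still uses polylogarithmically many wrong labels. A different construction needs only one.

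**Theorem 4.4 (One wrong label).** Suppose $k=1$, $K$ is a multiple of $5$, and $n\lambda\le\beta_2^K\le n^{-11}$. There is an order of period three epochs under which the test error is $1-o(1)$ for all $t\ge T$. Only two examples change position by more than one batch between epochs.

By Theorem 4.2, one label cannot do this unless $\beta_2^K\le\tilde O(n^{-2})$. So $\Theta(\log n)$ is the right order for the number of batches needed.

### 4.2 Theoretical Results for the Two-layer CNN

**Theorem 4.5 (The order selects what is memorized).** Fix $c_1>0$. Suppose that $K$ is even, $K/\log n$ exceeds a sufficiently large constant, and $n\lambda=\beta_2^{5K/8}$. Let $S$ be any set of examples whose size is a multiple of $K$. There are an order of period two epochs and $T_0=\tilde O(1/(\eta\Lambda))$ with the following property. At every $t\in[T_0,n^{c_1}/\eta]$ up to which $\sum_{j,r}|\mathbf w_{j,r}[1]|^q\le c_1\log n$ has held:

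- The noise of each $i\in S$ is erased: $|\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle|\le n^{-c_1}$ for all $j,r$.
- Each $i\notin S$ is memorized: $\ell_i\le n^{-c_1}$ and $\|\nabla L_i\|_\infty\le n^{-c_1}$.

The condition on the feature weights holds automatically for the first $\tilde\Omega(1/\eta)$ steps, which is polynomially longer than $T_0$. After $T_0$, the features receive almost no gradient from outside $S$, although every example remains in every epoch.

## 5 Proof Outline of the Main Results

**Stage I: Balancing memorization and erasure.** A noise coordinate $x$ receives the gradient $\lambda x$ at every step, and an additional spike $-a$ when its example is visited. The spike advances $x$ by $O(\eta)$, however large it is. It also inflates the second moment, which suppresses weight decay until $a\gamma^{\text{age}}$ falls to $\lambda x$. From then on, $x$ loses $\Omega(\eta)$ per step.

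Gains and losses thus balance when the spike protects the coordinate for almost the entire longest gap, that is, when $a\approx\lambda x\gamma^{-G}$. Since $a$ is proportional to $\ell_i$, this leads to Theorem 4.1. The balance is reached while $\theta$ is still $o(1)$, because $s$ noise coordinates move at once.

**Stage II: Learning the feature from weighted examples.** On a batch $I$, the gradient of $\theta$ is
$$\lambda\theta+\frac{1-\alpha}{B}\Big(\sum_{i\in I\text{ flipped}}\ell_i-\sum_{i\in I\text{ clean}}\ell_i\Big).\tag{1}$$
Below the breakdown point, the clean sum dominates in every possible batch. Above it, we split flipped examples into two teams. One team makes the longest possible jump while the other occupies every batch, and then they exchange roles.

**A single label.** One example cannot occupy every batch. During its long gap, the second moment of $\theta$ decays and the clean majority takes over. We prevent this with one heavily weighted *clean* example, whose visits keep the second moment large. Every dominant spike moves $\theta$ by asymptotically the same distance. We arrange three such spikes per period for the flipped example and only two for the clean one.

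## 6 Conclusion and Limitation

For Adam with coupled weight decay, the spacing of visits acts as an importance weight with exponential range. This determines how many wrong labels Adam tolerates under an uncontrolled order. A fixed order or uniform reshuffling largely restores robustness.

The test-error results are proved for the linear model. For the CNN we control which examples are memorized, but we do not determine a breakdown point. The analysis uses disjoint noise supports and polynomially small $\eta$ and $\epsilon$, and it does not cover AdamW. We have not optimized the exponent $11$ in Theorem 4.4, and we report no experiments.

## A Preliminaries

### A.1 Data and Initialization

Definition 3.1 gives
$$\Lambda=\tilde\Theta(\sqrt s)=n^{\Omega(1)},\qquad \sigma_p,\alpha=\tilde\Theta(1/\Lambda),\qquad\sigma_0\Lambda=\tilde O(1/n).$$
Put $\delta=\eta^{1/4}$. Since $D$ is chosen last, $\delta\,\mathrm{poly}(n)=o(1)$ for every polynomial that appears below. Note also that $\gamma^{-2K}\le\mathrm{poly}(n)$.

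**Lemma A.1.** With probability at least $1-1/n$, the following hold.

1. The supports of the $\boldsymbol\xi_i$ are disjoint, $\|\boldsymbol\xi_i\|_2^2=(1+o(1))s\sigma_p^2$, and $\|\boldsymbol\xi_i\|_1=\Theta(\Lambda)$.
2. Every nonzero noise entry has magnitude between $\sigma_p/(n^3s)$ and $\tilde O(\sigma_p)$. Every initial weight is $\tilde O(\sigma_0)$.
3. In the CNN, for each $i,j$ some $r$ has $\langle\mathbf w^{(0)}_{j,r},\boldsymbol\xi_i-\alpha y_i^\circ\mathbf e_1\rangle\ge2\sigma_0\sigma_p$.

*Proof.* Two supports meet with probability at most $s^2/(d-1)=O(n^{-4})$. A given noise entry violates the lower bound with probability at most $1/(n^3s)$. Given the data, the inner products in item 3 are centered Gaussians, independent over $r$, with standard deviation at least $\sigma_0\|\boldsymbol\xi_i\|_2\gg\sigma_0\sigma_p$. Each of the $M\ge\log^2n$ neurons therefore succeeds with probability at least $1/3$. Gaussian concentration and a union bound give the rest. ∎

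We work on this event. The arguments about Adam are deterministic for each realized order, so they also cover adaptive orders.

### A.2 Frozen Gradients

Fix a coordinate and a time $t'$. Let $\bar g_\tau$ be the regularized gradient of batch $I_\tau$ evaluated at $\mathbf w^{(t')}$. Let $\bar m_t,\bar v_t$ be the moments of this *frozen* sequence, and put $\bar U_t=\bar m_t/\sqrt{\bar v_t}$. For the CNN we consider only times up to $\mathrm{poly}(n)/\eta$.

**Lemma A.2.** There is a constant $\Gamma\ge1$ with $|U_t|\le\Gamma$. If $|t-t'|\le3K$ and $\bar v_t\ge\eta$, then $|U_t-\bar U_t|\le\eta^{1/3}$.

In particular, take $t'=t$ and suppose $\bar g_\tau\in[g_-,g_+]$ for all $\tau\le t$, where $g_-\ge\eta^{1/3}$ and $g_+/g_-\le\mathrm{poly}(n)$. Then $U_t\ge cg_-/g_+$. The same holds with signs reversed.

*Proof.* As in Tang et al., Cauchy–Schwarz gives $m_t^2\le\Gamma^2v_t$, where
$$\Gamma^2=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}.$$
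Batch gradients are $\mathrm{poly}(n)$-Lipschitz. This holds globally for the linear model, and for the CNN on the polynomially bounded region that it can reach. Hence $|g_\tau-\bar g_\tau|\le\mathrm{poly}(n)\,\eta\,(t-\tau+3K)$ for $\tau\le t$. The triangle inequalities in weighted $\ell_1$ and $\ell_2$ give
$$|m_t-\bar m_t|+|\sqrt{v_t}-\sqrt{\bar v_t}|\le\mathrm{poly}(n)\,\eta.$$
The approximation now follows from the identity
$$U_t-\bar U_t=\frac{m_t-\bar m_t+U_t(\sqrt{\bar v_t}-\sqrt{v_t}-\epsilon)}{\sqrt{\bar v_t}}.$$
For the last claim, use $\bar m_t\ge(1-\beta_1)g_-$ and $(1-\beta_2)g_-^2\le\bar v_t\le g_+^2$. ∎

### A.3 A Coordinate Used by One Example

**Lemma A.3.** Suppose a coordinate $x$ has gradient $\lambda x-a(\mathbf w)\mathbb 1[i\in I_t]$ with $a\ge0$, and example $i$ has gap range $[h,G]$. Consider an interval of $T'$ steps over which $x$ moves from $x_0$ to $x_1$.

1. If $a\ge CK\gamma^{-G}\lambda|x|+\delta$ throughout, then $x_1\ge x_0+c\eta T'/K-\tilde O(\eta)$.
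2. Always, $x_1\ge\min\{x_0+c\eta T'/K,\ 0\}-2\delta$.
3. If $a\le\gamma^{-h}\lambda\bar x$ throughout, for a fixed $\bar x\ge0$, then $x_1\le\max\{x_0-c\eta T'/K,\ \bar x\}+2\delta$.

*Proof.* Consider one gap, consisting of the steps $t'\le t<t'+\Delta$, where $t'\ge2$ is a visit. Freeze at $t'$ and put $b=\lambda x$. Let $A_t$ and $V_t$ be the $\beta_1$- and $\beta_2$-averages of $\mathbb 1[i\in I_\tau]$. Let $V'_t$ be the $\beta_2$-average of $\mathbb 1[i\notin I_\tau]$. Then
$$\bar m_t=(1-\beta_1^{t+1})b-aA_t,\qquad \bar v_t=b^2V'_t+(a-b)^2V_t,$$
and
$$A_{t'}\ge1-\beta_1,\qquad A_t\le\beta_1^{t-t'},\qquad(1-\beta_2)\beta_2^{t-t'}\le V_t\le\beta_2^{t-t'}.$$
No three consecutive steps are visits, so $V'_t\ge(1-\beta_2)\beta_2^2$. It follows that
$$c\,(|b|+a\gamma^{t-t'})\le\sqrt{\bar v_t}\le|b|+a\gamma^{t-t'}.\tag{2}$$
We bound the frozen displacement $X=-\sum_t\bar U_t$ over the gap in three cases.

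*Suppose $a\ge CK\gamma^{-G}|b|+\delta$.* The terms $aA_t/\sqrt{\bar v_t}$ are nonnegative, and the first is at least $(1-\beta_1)/2$. By (2), the terms with numerator $(1-\beta_1^{t+1})b$ have total magnitude at most $2K|b|/(ca\gamma^G)$. For large $C$ this gives $X\ge(1-\beta_1)/4$.

*Suppose $x\le-\delta$.* Every term of $X$ is nonnegative, and the first is at least $1-\beta_1$.

*Suppose $x\ge\delta$ and $a\le\gamma^{-h}b$.* By (2) and $\beta_1<\gamma$,
$$\sum_t\frac{aA_t}{\sqrt{\bar v_t}}\le c^{-1}\sum_{l\ge0}(\beta_1/\gamma)^l=:C_1.$$
For $t-t'\ge h$ we have $\sqrt{\bar v_t}\le2b$. Hence $X\le C_1-(1-\beta_1)(\Delta-h)_+/2$. Set $C_0=\lceil2(C_1+1)/(1-\beta_1)\rceil$. By Definition 3.3, $N$ consecutive gaps of this kind have total frozen displacement at most $-N$.

In all three cases (2) gives $\bar v_t\ge\eta$. By Lemma A.2, the true displacement over a gap is $\eta(X+o(1))$. Gaps have length at most $2K$, and incomplete blocks of gaps at the ends of the interval contribute $O(\eta NK)=\tilde O(\eta)$. So on any interval where one case persists, $x$ moves in the indicated direction by at least $c\eta T'/K-\tilde O(\eta)$.

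This proves item 1. For item 2, apply the second case after the last time that $x>-\delta$, or on the whole interval if there is no such time. For item 3, apply the third case in the same way after the last time that $x<\bar x+\delta$. ∎

### A.4 Gap Ranges

**Lemma A.4.** The gap ranges in Section 3 are valid. For random reshuffling, they hold for all examples during $\mathrm{poly}(n)/\eta$ epochs with probability $1-o(1)$.

*Proof.* Under any order, $N$ consecutive gaps sum to at least $NK-K\ge N(K-1)$. So $h=K-C_0-1$ works.

If the period is at most four epochs, at least $N/8$ of these gaps equal $G_i$. So $h=G_i-8C_0$ works.

Under reshuffling, put $z=\lceil K^{2/3}\rceil$. A gap exceeds $2K-2z$ if the example moves from the first $z$ batches to the last $z$. This has probability at least $K^{-2/3}$, and alternate gaps are independent. By a Chernoff bound, $N$ consecutive gaps contain at least $NK^{-2/3}/4$ such gaps, except with probability $e^{-\Omega(\log^2n)}$. A union bound shows that $h=2K-(2+4C_0)z$ works. ∎

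## B Proofs

### B.1 Proof of Theorem 4.1

Fix an example and drop its index. For $p$ in its noise support, put $x_p=y\,\mathrm{sgn}(\xi_p)\mathbf w[p]$. Its margin is $\phi+u$, where
$$\phi=(1-\alpha)yy^\circ\theta,\qquad u=\sum_p|\xi_p|x_p.$$
Note that $\log\ell$ is a decreasing $1$-Lipschitz function of the margin.

Adam commutes with sign changes of coordinates, so Lemma A.3 applies to $x_p$ with $a=\ell|\xi_p|/B$. Its second item gives, at all times,
$$\sum_p|\xi_p|(-x_p)_+\le\tilde O(\sigma_0\Lambda)=o(1).\tag{3}$$
Define
$$\mu_-=B\lambda\gamma^{-h},\quad\mu_+=B\lambda\gamma^{-G},\quad\nu=\|\boldsymbol\xi\|_2^2,\quad\ell_-=\min\{1/100,\ \mu_-/\nu\}=\tilde\Theta(\omega(h)).$$

**Step 1: Bounds at all times.** If $\theta\ge2\log(1/\lambda)$, then (3) shows that every clean example has weight at most $\lambda$. The gradient (1) is then at least $\lambda$ on every batch, so $\theta$ decreases by Lemma A.2. The same argument with flipped examples applies when $\theta\le-2\log(1/\lambda)$. Hence $|\phi|=O(\log n)$ at all times.

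On an interval of length $T'$ during which $\ell\le\ell_-$, Lemma A.3(3) gives
$$x_p^{\rm end}\le\max\{x_p^{\rm start}-c\eta T'/K,\ |\xi_p|/\nu\}+2\delta.\tag{4}$$
Multiplying by $|\xi_p|$, summing, and using (3), we get
$$u^{\rm end}\le u^{\rm start}+2.\tag{5}$$
We have $\ell\le\ell_-$ whenever $u\ge\sup_t|\phi^{(t)}|+\log(1/\ell_-)$. So (5) implies $u=O(\log n)$ at all times. With (3), this gives
$$\sum_p|\xi_p||x_p|=O(\log n).\tag{6}$$

**Step 2: Upper bound.** Choose $P=\mathrm{polylog}(n)$ so that the gain in Lemma A.3(1) over $P$ steps is at least $c\eta P/(2K)$. Suppose that $\ell\ge H\mu_+$ at some time, where $H=\mathrm{polylog}(n)$ is chosen next. Call $p$ *slow* if $\ell|\xi_p|<4CK\mu_+|x_p|$. By (6),
$$\sum_{p\text{ slow}}\xi_p^2=O(K\log n/H).$$
Since $\|\boldsymbol\xi\|_1=\tilde\Theta(\sqrt s)$, Cauchy–Schwarz lets us choose $H$ so that
$$\sum_{p\text{ slow}}|\xi_p|\le\frac{c\|\boldsymbol\xi\|_1}{8\Gamma K}.$$

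During the next $P$ steps, $\ell$ changes by a factor $1+o(1)$ and each $x_p$ changes by $\tilde O(\eta)$. Also $\ell|\xi_p|\ge1/\mathrm{poly}(n)$. Thus Lemma A.3(1) applies throughout these steps to each coordinate that is not slow. The margin increases by at least
$$\frac{c\eta P}{2K}\cdot\frac{\|\boldsymbol\xi\|_1}2-\Gamma\eta P\cdot\frac{c\|\boldsymbol\xi\|_1}{8\Gamma K}-\Gamma\eta P=\Omega(\eta P\Lambda/K).$$

The margin starts at $o(1)$, and it is at most $O(\log n)$ whenever $\ell\ge H\mu_+$. So $\ell$ falls below $H\mu_+$ within $T_0=O(K\log n/(\eta\Lambda))$ steps. A later window starting above this level lowers $\ell$, and any window changes it by a factor $1+o(1)$. Therefore $\ell\le2H\mu_+$ for all $t\ge T_0$. Since also $\ell\le1$, the upper bound follows.

**Step 3: Lower bound.** Suppose $|\theta^{(t)}|\le2$ and $\ell^{(t)}\le\ell_-$. Let $[t_1,t]$ be the longest interval ending at $t$ on which $\ell\le\ell_-$. Since $\ell^{(0)}=1/2+o(1)$, we have $t_1>0$ and $\ell^{(t_1)}\ge\ell_-/2$. By (5),
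$$\ell^{(t)}\ge\tfrac12\ell_-\exp\big(-2-(\phi^{(t)}-\phi^{(t_1)})_+\big).\tag{7}$$
If $yy^\circ\theta\ge-2$ at all earlier times, then $\phi^{(t)}-\phi^{(t_1)}\le4$ and we are done.

Suppose instead that $G-h=O(1)$. Then $x_p\le\tilde O(1/\Lambda)$ at all times. Before $T_0$ this follows from the bound on each step. After $T_0$ it follows from Step 2 and Lemma A.3(3), with $\bar x=2H|\xi_p|\mu_+/\mu_-=\tilde O(\sigma_p)$.

If $t-t_1>1/(\Gamma\eta)$, then (4) gives $u^{(t)}\le2$. The margin is then at most $4$, so $\ell^{(t)}>1/100$, a contradiction. Hence $t-t_1\le1/(\Gamma\eta)$ and $\phi^{(t)}-\phi^{(t_1)}\le1$. Now (7) completes the proof. ∎

### B.2 Proof of Theorem 4.2

**Test error.** A coordinate other than the first that lies outside all training supports has gradient $\lambda x$. By Lemma A.2 it moves toward zero whenever $|x|\ge\delta$, so it stays $\tilde O(\sigma_0)$. A fresh noise vector avoids all training supports with probability $1-O(ns^2/d)=1-o(1)$. With probability $1-o(1)$, its contribution to $F$ is therefore $\tilde O(\sigma_0\Lambda)=o(1)$.

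Thus $\theta\ge1$ gives test error $o(1)$, and $\theta\le-1$ gives test error $1-o(1)$. Note also that $|\theta|=o(1)$ up to time $T_0$.

**Below the breakdown point.** We prove a more general statement. Suppose all examples have a common gap range $[h,G]$, and
$$k\le\frac{n\,\omega(h)}{L'\,\omega(G)}\tag{8}$$
for a sufficiently large $L'=\mathrm{polylog}(n)$. Then every batch contains at least $B/2$ clean examples.

Let $t\ge T_0$. Suppose $\theta^{(t)}\le2$, and $\theta\ge-1$ at all times up to $t$. By Theorem 4.1, on every batch the frozen gradient (1) is at most
$$2\lambda+\tilde O(k\,\omega(G)/n)-\tilde\Omega(\omega(h))\le-\tilde\Omega(\omega(h)).$$
Here we used (8) and $\lambda\le\omega(h)/n$. This gradient is also at least $-2$. By Lemma A.2, $\theta$ increases by at least $\eta/\mathrm{poly}(n)$.

By induction, $\theta$ never falls below $-1$. It reaches $2$ within $\mathrm{poly}(n)/\eta$ steps and then stays above $2-\Gamma\eta$. Every order has the common range $[K-C_0-1,2K]$, which proves the first claim.

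**Completing an order.** Suppose we prescribe the batches of at most $B$ special examples in each epoch. Fill the remaining slots with the other examples in a fixed sequence. The first $z$ batches have between $(z-1)B$ and $zB$ free slots. So each other example always lies in one of two adjacent batches, and its gaps are at most $K+1$.

**Above the breakdown point.** Choose a set $S$ of flipped examples with
$$|S|=2K\lfloor\min\{k,B\}/(2K)\rfloor,\qquad\text{so that}\quad k/(2K)\le|S|\le B.$$
Split $S$ into two equal teams. The first team occupies the first batch of epoch one and the last batch of epoch two. In both epochs, the second team is spread evenly over all batches. In epochs three and four the teams exchange roles. Complete the order as above and repeat it.

Every member of $S$ has longest gap $2K-1$, and every batch contains at least $k/(4K^2)$ members. For $t\ge T_0$ and $|\theta|\le2$, Theorem 4.1 shows that (1) is at least
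$$\tilde\Omega(k\,\omega(2K)/n)-\tilde O(\omega(K))-2\lambda\ge\omega(K)$$
on every batch of this order, provided $L$ is large enough. By Lemma A.2, $\theta$ reaches $-2$ within $\mathrm{poly}(n)/\eta$ steps and then stays below $-2+\Gamma\eta$.

**Training error.** If $n\lambda\le\beta_2^K/L$, then $\omega(2K)\le1/L$. Theorem 4.1 gives $\ell_i<1/2$ for all $i$ and $t\ge T_0$, so every margin is positive. ∎

### B.3 Proof of Proposition 4.3

At the minimizer, unused coordinates vanish, the noise part of the $i$th margin is $u_i=\ell_i\|\boldsymbol\xi_i\|_2^2/(n\lambda)$, and
$$n\lambda\theta=(1-\alpha)\Big(\sum_{\rm clean}\ell_i-\sum_{\rm flipped}\ell_i\Big).$$
Suppose $\theta\le0$. If a clean $i$ and a flipped $i'$ had $\ell_i<\ell_{i'}/2$, then $u_i<u_{i'}$. Example $i$ would have the smaller margin and hence the larger weight, which is impossible. So every clean weight is at least half of every flipped weight. For $k<n/3$, the right side above is then positive, a contradiction. Thus $\theta>0$, and every test example that avoids the training supports is classified correctly.

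The other two claims follow from (8) and Lemma A.4. The ratio $\omega(h)/\omega(G)$ is $\Omega(1)$ for a fixed order, and at least $\gamma^{O(K^{2/3})}=n^{-o(1)}$ under reshuffling. The finite horizon in Lemma A.4 suffices, because the argument at time $t$ uses the condition on $h$ only for gaps completed by then. ∎

### B.4 Proof of Theorem 4.4

Write $K=5J$ and $\kappa=\gamma^{-J}\ge n^{1.1}$. Choose one clean example, called the *helper*. In each period of $15J$ steps:

- visit the flipped example at times $0$, $10J-1$ and $12J$;
- visit the helper at times $4J$, $7J$ and $10J$.

Each is visited once per epoch, and their longest gaps are $10J-1$ and $9J$. Complete the order as in Section B.2.

Consider a period that starts after $T_0$ with $|\theta|\le2$, and freeze at its start. Since $n\lambda\le\beta_2^K$, we have $\omega(G)=n\lambda\gamma^{-G}$ for all $G\le2K$. Multiply the frozen gradients (1) by $B/((1-\alpha)\omega(K))$, which leaves $\bar U_t$ unchanged. By Theorem 4.1, the resulting sequence is the sum of:

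- positive spikes of size $\tilde\Theta(\kappa^5)$ at visits of the flipped example;
- negative spikes of size $\tilde\Theta(\kappa^4)$ at visits of the helper;
- a remainder of magnitude $\tilde O(n)$ at every step.

A spike of size $Z$ at time $t_1$ has *discounted size* $Z\gamma^{t-t_1}$ at time $t\ge t_1$. Call every spike a *leader*, except the helper's spike at time $10J$ of each period. Up to logarithmic factors, the sizes are as follows.

| Time | Sign | Size | Discounted size of the previous leader | Leader |
|---|---|---|---|---|
| $0$ | $+$ | $\kappa^5$ | $\kappa^2$ | yes |
| $4J$ | $-$ | $\kappa^4$ | $\kappa$ | yes |
| $7J$ | $-$ | $\kappa^4$ | $\kappa$ | yes |
| $10J-1$ | $+$ | $\kappa^5$ | $\kappa$ | yes |
| $10J$ | $-$ | $\kappa^4$ | $\kappa^5$ | no |
| $12J$ | $+$ | $\kappa^5$ | $\kappa^3$ | yes |

Let $Z_t$ be the discounted size of the latest leader, and let $t_1$ be its time. The table shows that $Z_t=\tilde\Omega(\kappa)$ at every step. All spikes are discounted at the same rate, by $\kappa^{-15}$ per period. So the discounted sizes of all other past spikes sum to $\tilde O(Z_t/\kappa)$. The remainder is $\tilde O(n^{-0.1}Z_t)$. Since $\beta_1<\gamma$, the rescaled moments satisfy
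$$\sqrt{\bar v_t}=\big(\sqrt{1-\beta_2}+\tilde O(n^{-0.1})\big)Z_t,$$
$$\bar m_t=\big(\pm(1-\beta_1)(\beta_1/\gamma)^{t-t_1}+\tilde O(n^{-0.1})\big)Z_t,$$
where the sign is that of the leader.

Consecutive leaders are $\Theta(\log n)$ steps apart. The sum of $\bar U_t$ from one leader to the next is therefore $\pm\Gamma_0+o(1)$, where
$$\Gamma_0=\frac{1-\beta_1}{\sqrt{1-\beta_2}\,(1-\beta_1/\gamma)}>0.$$
Three leaders are positive and two are negative. Before rescaling, $\bar v_t\ge1/\mathrm{poly}(n)$, so Lemma A.2 applies. Hence $\theta$ decreases by $\eta(\Gamma_0+o(1))$ over the period.

It follows that $\theta$ reaches $-2$ within $O(K/\eta)$ steps and then stays below $-2+O(\eta K)$. The test-error argument of Section B.2 completes the proof. ∎

### B.5 Proof of Theorem 4.5

Split $S$ into $K$ equal groups, indexed by $z\in\{0,\dots,K-1\}$. Put group $z$ in batch $z$ during even epochs and in batch $z+K/2 \bmod K$ during odd epochs. Keep all other examples in fixed batches. The longest gap is $3K/2$ in $S$ and $K$ outside it. With $R=\gamma^{-K/4}$,
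$$n\lambda\gamma^{-3K/2}=R,\qquad n\lambda\gamma^{-K}=1/R.$$

Fix $i$, and write $u_{j,r}=\langle\mathbf w_{j,r},\boldsymbol\xi_i-\alpha y_i^\circ\mathbf e_1\rangle$. For $p$ in the support of $\boldsymbol\xi_i$, Lemma A.3 applies to
$$x=jy_i\,\mathrm{sgn}(\boldsymbol\xi_i[p])\,\mathbf w_{j,r}[p],\qquad a=\ell_i\,\sigma'(u_{j,r})\,|\boldsymbol\xi_i[p]|/B.$$
All weights are $O(n^{c_1})$ during the stated horizon. So there is a power $Q$ of $n$, independent of $K$, that bounds each of the following: $n$, the weights, all values of $\sigma'$ encountered, $\|\boldsymbol\xi_i\|_1$, $1/|\boldsymbol\xi_i[p]|$ and $1/\sigma'(\sigma_0\sigma_p)$. Take $K/\log n$ large enough that $R\ge(Qn^{c_1})^{20}$.

**Examples in $S$.** We have $a\le Q$ and $h=3K/2-O(1)$. Apply Lemma A.3(2) and (3), with $\bar x=O(Qn/R)$. After $\tilde O(\sigma_0/\eta)\le T_0$ steps, $|x|\le O(Q^2/R)+2\delta$. Therefore
$$|\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle|\le O(Q^3/R)+2\delta Q\le n^{-c_1}.$$

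**Examples outside $S$.** Lemma A.3(2) and the bound on the feature weights give $u_{-y_i,r}\le\tilde O(1/n+\alpha)$. Put $Y=\sum_r\sigma(u_{y_i,r})$. Then
$$|y_iF_i-Y|\le c_1\log n+1.\tag{9}$$

Let $Y^*=\frac12\log R$. Consider a window of $P$ steps, with $P$ as in Section B.1, that starts with $Y\le Y^*$. By (9), $\ell_i=\Omega(n^{-c_1}R^{-1/2})$ throughout it.

Call a neuron of class $y_i$ *active* if $u_{y_i,r}\ge2\sigma_0\sigma_p$ at the start of the window. Throughout the window, each of its coordinates in the support of $\boldsymbol\xi_i$ satisfies
$$a\ge\Omega(n^{-c_1}R^{-1/2}Q^{-3})\ge CKQ/R+\delta\ge CK\gamma^{-K}\lambda|x|+\delta.$$
By Lemma A.3(1), $u_{y_i,r}$ increases by $\Omega(\eta P\Lambda/K)$ for each active neuron. The first coordinate contributes only $O(\alpha\eta P)$ to this change. Lemma A.1 provides an active neuron at initialization, so $Y$ reaches $Y^*$ within $\tilde O(1/(\eta\Lambda))$ steps.

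If a window starts with $1\le Y\le Y^*$, the largest neuron is active and has $\sigma'(u_{y_i,r})\ge1/M$. It raises $Y$ by $\Omega(\eta P\Lambda/(KM))$. The other active neurons also raise $Y$. The inactive ones lower it by at most $O(M\sigma'(3\sigma_0\sigma_p)\eta P\Lambda)$, which is of smaller order. So $Y$ increases over each such window. Since any window changes $Y$ by $o(1)$, we have $Y\ge Y^*-1$ from time $T_0$ on.

By (9), $\ell_i\le e^2n^{c_1}R^{-1/2}$. Also $\|\nabla L_i\|_\infty\le2Q\ell_i$. Both quantities are at most $n^{-c_1}$. ∎
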